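# The Expressive Power of GNNs with Global Readout on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregate-combine-readout graph neural networks (ACR-GNNs) capture first-order (FO) properties that lie outside the two-variable counting logic $\mathrm C^2$. For these properties, two-variable upper bounds were known when degrees or local aggregation are bounded. We remove both restrictions on every class of directed graphs of bounded expansion, which includes planar graphs and all classes that exclude a minor. Over such a class, every FO classifier captured by an ACR-GNN is definable in $\mathrm C^2$ once a constant number of vertices are named. In two cases we obtain an exact logic. With bounded readout and arbitrary aggregation, it is graded modal logic with global counting. With arbitrary readout and aggregation, it is graded modal logic with a complement modality, provided that any two vertices have boundedly many common out-neighbours. Counterexamples show that the names are needed on planar graphs, and that bounded expansion cannot be relaxed to nowhere denseness.

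## 1 Introduction

A message-passing graph neural network (GNN) keeps a vector at each vertex and updates it in a fixed number of layers. An update uses an aggregate of the vectors at the neighbours of the vertex. In an ACR-GNN it also uses a *readout*, which is an aggregate over the whole graph.

Barceló et al. (2020) proved that the FO classifiers captured without readout are those of graded modal logic (GML). They asked whether $\mathrm C^2$ plays the same role for ACR-GNNs. It does not, since ACR-GNNs recognise linear orders (Hauke and Wałęga 2026), even when they only take sums (Funk and Kojelis 2026).

Funk and Kojelis also gave a positive result. If degrees or aggregation are bounded, the right logic is $\mathrm{GML}^\exists$, the extension of GML by global counting. They asked what happens when aggregation is unbounded, in particular when the readout is a bounded sum.

Their positive result rests on there being finitely many local views that a vertex can have. This fails on most sparse classes. Already on trees, a network can tell apart unboundedly many vertices by their degrees and use these degrees as identifiers. The counterexamples use this very ability. We show that, on sparse graphs, it matters to an FO classifier at only a constant number of vertices.

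Let $\mathcal C$ be a class of bounded expansion. Our first result is that every FO classifier captured by an ACR-GNN is equivalent over $\mathcal C$ to a formula $\exists y_1\dots y_k\,\theta$, where $\theta$ is a $\mathrm C^2$ formula with parameters (Theorem 1).

From the same machinery we derive two exact characterisations. With bounded readout, the logic over $\mathcal C$ is $\mathrm{GML}^\exists$ (Theorem 7), although bounded sum readout goes beyond $\mathrm C^2$ over all graphs (Remark 8). If $\mathcal C$ also has bounded codegree, then unrestricted ACR-GNNs yield exactly a modal fragment of $\mathrm C^2$, and sum aggregation and readout suffice (Theorem 9). This covers outerplanar graphs, planar graphs without 4-cycles, and every class of bounded expansion whose edges have been subdivided.

Our graphs are directed, and aggregation is over out-neighbours, as in the default setting of Funk and Kojelis. *Captured* always means captured over all such graphs. Only the equivalence with a formula is relative to $\mathcal C$. Proposition 11 shows that the two characterisations need these conventions.

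Section 2 fixes notation. Sections 3, 4 and 5 treat the three theorems, and Section 6 contains the counterexamples. The technical proofs are in the appendix.

**Related Work.** The closest work is that of Funk and Kojelis (2026). Our redirection move is a version of their edge transfer, and we borrow their device of pointing edges at initial segments. Cuenca Grau, Feng and Wałęga (2026) treat networks in which aggregation and readout are both bounded. Kuusisto and Lutz (2026) survey the area.

Alternating between FO-preserving and bisimulation-preserving steps is the upgrading method of Otto (2004, 2019). Dawar and Otto (2009) apply it to special classes of frames. Lemma 13 is a locality argument in the spirit of these papers and of Benedikt and Segoufin (2009). Our use of scattered sets follows Atserias, Dawar and Kolaitis (2006). The counting of traces in Lemma 17 adapts neighbourhood complexity arguments (Reidl, Sánchez Villaamil and Stavropoulos 2019).

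## 2 Preliminaries

The *$c$-restriction* $X_{|c}$ of a multiset $X$ lowers all multiplicities above $c$ to $c$. A function on multisets is *$c$-bounded* if it depends only on the $c$-restriction of its argument.

**Graphs.** Graphs are finite and directed, and may have loops. Each vertex $v$ has *features* $f(v)$ from a fixed finite set. We say that $v$ *points to* the members of $N_{\rm out}(v)$. Some vertices may be *named*, that is, interpret constants. In a *pointed* graph, exactly one vertex is named, the *point*. Balls, distances and walks refer to the underlying undirected graph, unless a walk is called directed.

**Sparse Classes.** Given a linear order on the vertices, let $\mathrm{WR}_r(v)$ be the set of all $a$ such that some walk of length at most $r$ from $v$ to $a$ has $a$ as its least vertex. A class has *bounded expansion* if and only if for every $r$ there is a $p$ such that each member has an order with $|\mathrm{WR}_r(v)|\le p$ for all $v$ (Zhu 2009).

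A class is *nowhere dense* if for every $r$ there is a $t$ such that no member contains a $t$-clique with each edge subdivided at most $r$ times. Classes that exclude a topological minor have bounded expansion, and classes of bounded expansion are nowhere dense (Nešetřil and Ossona de Mendez 2012).

A class has *bounded codegree* if the number of common out-neighbours of two distinct vertices is bounded.

**Graph Neural Networks.** An ACR-GNN with $L$ layers starts from a vector encoding $f^{(0)}$ of the features and computes
$$f^{(i)}(v)=\mathsf{comb}_i\Big(f^{(i-1)}(v),\ \mathsf{agg}_i\{\!\{f^{(i-1)}(u)\mid u\in N_{\rm out}(v)\}\!\},\ \mathsf{read}_i\{\!\{f^{(i-1)}(u)\mid u\in V\}\!\}\Big).$$
It accepts or rejects $v$ on the basis of $f^{(L)}(v)$. All functions are arbitrary. The network has *bounded readout* if all $\mathsf{read}_i$ are $c$-bounded for some $c$. It is *simple* if it uses sums, affine combinations followed by ReLU, and a linear threshold.

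Let $\mathrm{col}_0(v)$ consist of $f(v)$ and the name of $v$, if any. Put
$$\mathrm{col}_{i+1}(v)=\big(\mathrm{col}_i(v),\{\!\{\mathrm{col}_i(u)\mid u\in N_{\rm out}(v)\}\!\}\big).$$
The *histogram* of a graph is the multiset of its colours $\mathrm{col}_L$.

The verdict of an $L$-layer network at $v$ depends only on $\mathrm{col}_L(v)$ and the histogram, even if names are ignored. With $c$-bounded readout, the $c$-restriction of the histogram suffices. Conversely, every property determined by such data, with names ignored, is captured by a network of the corresponding kind, because colours can be encoded as numbers.

**Modal Logics.** GML is built from feature tests, Boolean connectives and $\Diamond_{\ge k}\psi$, which says that at least $k$ out-neighbours satisfy $\psi$. The logic $\mathrm{GML}^\exists$ adds $\exists_{\ge k}\psi$, which counts over all vertices.

The logic $\mathrm{GML}^\neg$ adds instead $\bar\Diamond_{\ge k}\psi$, which counts over the vertices that are not out-neighbours (compare Lutz, Sattler and Wolter 2001). It can define $\exists_{\ge k}$, and it is contained in $\mathrm C^2$.

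The construction of Barceló et al. (2020) evaluates one subformula per component. It captures $\mathrm{GML}^\exists$ with bounded sum readout. It also captures $\mathrm{GML}^\neg$ with simple ACR-GNNs, as the count for $\bar\Diamond$ is the readout minus the aggregate.

**First-order Logic.** An *FO classifier* is an FO formula $\varphi(x)$, evaluated at the point. A network *captures* it if the two agree on all pointed graphs. By $\exists^*\mathrm C^2$ we mean the formulas $\exists y_1\dots y_k\,\theta$ in which $\theta$ is a $\mathrm C^2$ sentence when $x,y_1,\dots,y_k$ are read as constants.

Bold letters denote ultraproducts over a non-principal ultrafilter on $\mathbb N$. These are our only infinite graphs. They obey Łoś's theorem and are $\aleph_1$-saturated. We write $\infty$ for every infinite cardinality.

## 3 ACR-GNNs on Graphs of Bounded Expansion

Our most general result is an upper bound that holds for all ACR-GNNs.

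**Theorem 1.** *Let $\mathcal C$ have bounded expansion. Every FO classifier captured by an ACR-GNN is equivalent over $\mathcal C$ to a formula of $\exists^*\mathrm C^2$.*

In Sections 3–5 and the appendix, we fix $\mathcal C$ and a classifier $\varphi$ of quantifier rank at most $q\ge1$ that is captured with $L\ge1$ layers. If the readout is $c$-bounded, we take $q\ge c$. Put
$$\ell=\max(L,2^{q+1}),\qquad \lambda=L+\ell .$$

Let $\approx$ be the least equivalence that relates two graphs whenever they have the same histogram, or satisfy the same FO sentences of rank $q$. It preserves $\varphi$, and it survives forgetting names or components of the features. Two basic moves preserve $\approx$.

- **Adding a twin.** *Twins* are unnamed, loop-free vertices with the same features, in-neighbours and out-neighbours. Adding one more to a set of at least $q$ twins is invisible at rank $q$.
- **Redirection.** Change the edges so that each vertex keeps the multiset of colours $\mathrm{col}_{L-1}$ of its out-neighbours. By induction on $i\le L$, no colour $\mathrm{col}_i$ changes.

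We first consider graphs in which most vertices have unused copies. Their $\approx$-class is determined by two-variable information.

**Definition 2.** Let $Z$ be a set of vertices containing the named ones. Its members are *hard*, and all other vertices are *soft*. Let $F$ assign a subset of $Z$ to each soft vertex. The *$(Z,F)$-types* of a soft vertex $s$ are
$$\mathrm{tp}_0(s)=\big(f(s),\,F(s),\,N_{\rm out}(s)\cap Z\big),\qquad \mathrm{tp}_{i+1}(s)=\big(\mathrm{tp}_0(s),\,\{\!\{\mathrm{tp}_i(t)\mid t\in N_{\rm out}(s)\setminus Z\}\!\}_{|q}\big).$$
We call $i$ the *depth*. When $F(s)=N_{\rm in}(s)\cap Z$ for all $s$, we speak of *$Z$-types*.

Suppose that $F(s)\subseteq N_{\rm in}(s)$ for all $s$.

- An edge $(z,s)$ with $z\in F(s)$ is *special*. All other edges are *ordinary*.
- The *profile* of a vertex is the $q$-restricted multiset of the depth-$(\ell-1)$ types of the soft vertices to which it has ordinary edges.
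- The *table* of $(G,Z,F)$ consists of the induced graph $G[Z]$, the profile of each hard vertex, and the set of depth-$\ell$ types of the soft vertices.
- A *spare* for $s$ is a soft vertex $s'$ with the features and out-neighbours of $s$, and with $N_{\rm in}(s')=F(s')=F(s)$. The graph is *supplied* if every soft vertex has at least $q$ spares.

A type is a nested expression that mentions some hard vertices. Types can therefore be compared across graphs and across hard sets. A type determines all types of smaller depth.

**Lemma 3.** *Supplied graphs with the same table are $\approx$-equivalent.*

This lemma needs no sparsity, and $Z$ may be arbitrarily large. Our aim is to turn every graph in $\mathcal C$ into a supplied graph with a bounded hard set. The next definition gives a certificate that this can be done.

**Definition 4.** An *anchoring* of a pointed graph $G$ consists of finite vertex sets $K\subseteq Z$ containing the point, and a finite list of pairs $(A_j,\tau_j)$. Each $A_j\subseteq K$ contains the point, and $\tau_j$ is an $A_j$-type of depth $\lambda$. Every $v\notin Z$ must satisfy two conditions:

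1. $v$ has $A_j$-type $\tau_j$ for some $j$;
2. at least $q$ vertices have the depth-$\lambda$ $K$-type of $v$.

For the least such $j$, put $A(v)=A_j$ and $F(v)=N_{\rm in}(v)\cap A(v)$. The *shape* of the anchoring consists of $K$, the list and the table of $(G,Z,F)$, up to renaming the vertices of $Z$.

The anchoring is *$n$-scattered* if, for each $j$, there are $n$ vertices of $A_j$-type $\tau_j$ whose balls of radius $\lambda+2$ in $G-A_j$ are disjoint.

It is *backed* if, for each $j$, there is a vertex $w_j$ of $A_j$-type $\tau_j$ with the following property. Whenever a directed walk of length at most $\lambda+1$ in $G-A_j$ leads from $w_j$ to $s$, we have $s\notin K$, and there are $q$ vertices outside $K$ with the features and out-neighbours of $s$ and with in-neighbourhood $N_{\rm in}(s)\cap A_j$.

**Lemma 5.** *Let $\mathbf G$ be an ultraproduct of pointed graphs from $\mathcal C$. There are a list and a finite set $K_0$ with the following property. For every finite $K\supseteq K_0$, all sufficiently large finite $Z$ give an anchoring that is $n$-scattered for every $n$.*

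A *clone* of $v$ is a new vertex with the features and out-neighbours of $v$. Given an anchoring, form $G^+$ by adding, for each $v\notin Z$, $q$ clones with in-neighbourhood $F(v)$. Form $G^-$ in the same way, with clones that have no in-neighbours. Let $G^\pm$ contain both kinds.

Then $G^+$ is supplied and has the table of $(G,Z,F)$. Likewise, $G^-$ is supplied and has the table of $(G,Z,\emptyset)$.

**Proposition 6.** *There is a function $\nu$ such that $G\approx G^+$ and $G^-\approx G^\pm$ hold in each of the following cases:*

1. *the anchoring is backed;*
2. *$G$ is in $\mathcal C$ and the anchoring is $\nu(|K|)$-scattered.*

The second case is the heart of the paper. We give spares to the vertices of $G$ one at a time. By Lemma 3, the part that already has spares can be replaced temporarily by one of bounded out-degree. If many hard vertices remain, sparsity then forces many of them to share a colour. Redirection turns these into twins, so one of them can be cloned. We then return to the original graph, which keeps the sparsity bounds from deteriorating.

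*Proof of Theorem 1.* For each shape, the existence of a $\nu(|K|)$-scattered anchoring of that shape is expressible in $\exists^*\mathrm C^2$. We quantify the members of $Z$ and the scattered vertices. Types, counts up to $q$, and the disjointness of balls around constants then need only two variables.

By Proposition 6 and Lemma 3, any two pointed graphs from $\mathcal C$ that satisfy the same such formula agree on $\varphi$.

There are countably many shapes, and finitely many of their formulas cover $\mathcal C$. Otherwise, choose $G_n$ in $\mathcal C$ that violates the first $n$ formulas. The ultraproduct violates all of them, contrary to Lemma 5. Hence $\varphi$ is equivalent over $\mathcal C$ to a finite disjunction of these formulas. ∎

## 4 ACR-GNNs with Bounded Readout

When the readout is bounded, the names can be eliminated.

**Theorem 7.** *Let $\mathcal C$ have bounded expansion. Over $\mathcal C$, the FO classifiers captured by ACR-GNNs with bounded readout define exactly the properties definable in $\mathrm{GML}^\exists$.*

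One inclusion was noted in Section 2. For the other we describe a construction that Section 5 will use as well.

Let $\mathcal L$ be $\mathrm{GML}^\exists$ or $\mathrm{GML}^\neg$, and suppose that $\varphi$ is not equivalent over $\mathcal C$ to a formula of $\mathcal L$. For each $n$ there are then pointed graphs $G_n\models\varphi$ and $G_n'\not\models\varphi$ from $\mathcal C$ that agree on the first $n$ formulas of $\mathcal L$. Let $\mathbf G$ and $\mathbf G'$ be their ultraproducts.

The *theory* of a vertex is the set of $\mathcal L$-formulas it satisfies. The two points have the same theory. By saturation, a vertex has at least $k$ out-neighbours with theory $T$ exactly if it satisfies $\Diamond_{\ge k}\psi$ for all $\psi\in T$. The same holds for the other modalities.

For a set $\sigma$ of theories, let $X_\sigma\subseteq\mathbf G$ and $X'_\sigma\subseteq\mathbf G'$ consist of the vertices with a theory in $\sigma$. We obtain:

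> **(S)** $|X_\sigma|=|X'_\sigma|$. The number of out-neighbours of a vertex in $X_\sigma$, or in $X'_\sigma$, depends only on its theory. For $\mathrm{GML}^\neg$, so does the number of its non-out-neighbours there.

Call a pair of finite sets in $\mathbf G$ and $\mathbf G'$ *balanced* if, for every theory with finitely many realisations, their union contains all or none of these. Every pair of finite sets extends to a balanced pair.

Now suppose that the vertices of both graphs carry *labels* from a finite set. Call two realised theories *similar* if their realisations show the same set of labels in $\mathbf G$, and the same set of labels in $\mathbf G'$. There are finitely many similarity classes $\sigma$. We call the sets $X_\sigma$ and $X'_\sigma$ *classes*. Each class splits by label into *blocks*.

Fix one theory in each $\sigma$. By similarity, every block of $X_\sigma$ or $X'_\sigma$ has a *representative* with that theory. By (S), all these representatives have the same number of out-neighbours in any given class.

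Let $c\ge q$ bound the sizes of the finite blocks, and all finite numbers of edges from a representative to a block. Let $M$ be $4c$ times the total number of blocks. We will replace each block by a finite ordered set and add edges by the following rule.

> **(W)** All vertices replacing a block $B$ get the features of its representative $u$. They point to the first $b(B,B')$ vertices replacing each block $B'$. Here $b(B,B')$ is the number of out-neighbours of $u$ in $B'$, if this is finite. Infinite numbers are replaced by numbers that are at least $q$, chosen so that each infinite total over a class becomes $M$.

*Proof of Theorem 7.* Take $\mathcal L=\mathrm{GML}^\exists$. Choose anchorings of $\mathbf G$ and $\mathbf G'$ by Lemma 5, with $(Z,Z')$ balanced.

Almost all $G_n$ have a $\nu(|K|)$-scattered anchoring of the same shape as that of $\mathbf G$. For these, $G_n\approx G_n^+$ and $G_n^\pm\approx G_n^-$. Passing from $G_n^+$ to $G_n^\pm$ changes no colour, and it only adds to colours that already occur $q$ times. A bounded readout cannot see this, so $G_n^-\models\varphi$.

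By Lemma 3, every supplied graph with the table of $(\mathbf G,Z,\emptyset)$ satisfies $\varphi$. In the same way, no supplied graph with the table of $(\mathbf G',Z',\emptyset)$ does.

Label each hard vertex by itself, and each soft vertex by its type in this table. Keep the hard vertices, replace every other block by $M+q$ vertices, and apply (W). Call the results $H$ and $H'$.

The last $q$ vertices of each soft block are spares. By induction on the depth, every soft vertex has the types of its representative up to depth $\ell$. So the tables are unchanged, and $H\models\varphi$ while $H'\not\models\varphi$.

However, the features of a vertex and its numbers of out-neighbours in the classes depend only on its own class, in the same way in $H$ and $H'$. Hence so do its colours, with names ignored. By balance, corresponding classes either consist of equally many hard vertices, or both have at least $q$ elements. The points lie in corresponding classes. The network therefore gives the same verdict on both, a contradiction. ∎

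**Remark 8.** Over all graphs, sum aggregation with bounded sum readout is not contained in $\mathrm C^2$. Let each vertex compute the pair (1, out-degree). The 1-bounded and the 2-bounded sum of these pairs agree in the first component exactly if all out-degrees are distinct. Reject if they are not. Otherwise keep the out-degree in every later embedding, so that bounded sum readout equals sum readout. Now run the simple ACR-GNN of Funk and Kojelis (2026) for strict linear orders. This captures a property outside $\mathrm C^2$ (Hauke and Wałęga 2026).

## 5 ACR-GNNs on Graphs of Bounded Codegree

An unbounded readout can verify that a vertex points to all vertices of some colour. Under bounded codegree, the complement modality accounts for everything that is gained in this way.

**Theorem 9.** *Let $\mathcal C$ have bounded expansion and bounded codegree. Over $\mathcal C$, the FO classifiers captured by ACR-GNNs define exactly the properties definable in $\mathrm{GML}^\neg$. In particular, each of them agrees over $\mathcal C$ with a $\mathrm C^2$ formula and with a simple ACR-GNN.*

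*Proof.* Use the construction of Section 4 with $\mathcal L=\mathrm{GML}^\neg$. Choose anchorings by Lemma 5, with $(K,K')$ balanced. By Proposition 6 and Lemma 3, every finite graph with a backed anchoring of the same shape as that of $\mathbf G$ satisfies $\varphi$. We build such a graph $H$. The same construction on $\mathbf G'$ gives $H'\not\models\varphi$.

*Labels.* Call a vertex *algebraic* if it lies in a finite set that is FO-definable with parameters from $Z$. Call a vertex of $\mathbf G-A_j$ *bad* for $j$ if it is algebraic or has an in-neighbour in $K\setminus A_j$. Let $d_j(u)$ be the length of a shortest directed walk in $\mathbf G-A_j$ from $u$ to a bad vertex, capped at $\lambda+2$.

Label the vertices of $Z$ by themselves. Label every other vertex $u$ by:

- its $(Z,F)$-type of depth $\ell$;
- its $K$-type and all its $A_j$-types of depth $\lambda$;
- the numbers $d_j(u)$.

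The FO type of $u$ over $Z$ determines its label and its theory. By saturation, every non-algebraic vertex therefore lies in an infinite block.

All vertices of a block have the same in-neighbours in $K$. By bounded codegree, an infinite block has at most one such in-neighbour, its *owner*. Any other vertex points to only finitely many vertices of an owned block.

*Construction.* Finite blocks keep their size. Infinite blocks without an owner get $M+q$ vertices. Owned blocks get at least $2c$ vertices.

Vertices outside $K$ follow (W). A vertex $z\in K$ points to all vertices of exactly those blocks to which it pointed in $\mathbf G$. We choose the sizes of the blocks owned by $z$ so that each infinite total of $z$ over a class becomes $M$.

Every vertex of $H$ has, up to $q$, as many out-neighbours of each label as its representative. It also has the same in-neighbours in $K$. By induction on the depth, it has the types recorded in its label. Block sizes are preserved up to $q$. So $H$ has an anchoring of the required shape.

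*The anchoring is backed.* There are countably many algebraic vertices. Any finite set of them is missed by the ball of radius $\lambda+2$ in $\mathbf G-A_j$ around some vertex of type $\tau_j$. By saturation, one such ball misses them all. Its centre has $d_j=\lambda+2$.

Let $w_j$ be a vertex of $H$ with the label of this centre. Along an edge of $H-A_j$ made by (W), the value $d_j$ drops by at most one. So each vertex reached from $w_j$ within $\lambda+1$ steps has $d_j\ge1$. It belongs to an infinite block, and all its in-neighbours in $K$ lie in $A_j$. The last $q$ vertices of this block are as Definition 4 requires.

*Class sizes.* By (S), corresponding finite classes have equal sizes in $H$ and $H'$.

Suppose next that $X_\sigma$ is infinite and that all its infinite blocks have the same owner $z$. Then $z$ points to all but some finite number $e$ of its vertices. By (S) and bounded codegree, the theory of $z$ has just one realisation in each graph. The realisation in $\mathbf G'$ lies in $K'$ by balance. It misses exactly $e$ vertices of $X'_\sigma$, so it owns all infinite blocks there. Both classes then get size $M+e$. The same argument applies with $\mathbf G$ and $\mathbf G'$ exchanged.

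Every other infinite class has an infinite block without an owner, or blocks with two different owners. It gets at least $M+q$ vertices in each of $H$ and $H'$.

*Conclusion.* The number of edges from a vertex to a class is at most $M$, and it depends only on the class of the vertex. So colours, with names ignored, depend only on the class.

Order each class, putting the point first in its own. Redirect all edges to initial segments of the classes. This preserves the verdict of the network. In each class of size at least $M+q$, the last $q$ vertices are now twins. Adding twins makes corresponding classes equally large and preserves $\varphi$. The two pointed graphs are then isomorphic, a contradiction. ∎

## 6 Limits of the Characterisations

We first show that the names in Theorem 1 are needed, and hence also the codegree bound in Theorem 9.

**Proposition 10.** *Some FO classifier captured by an ACR-GNN is not equivalent to a $\mathrm C^2$ formula over planar graphs of treewidth 2.*

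*Proof.* The features are *hub*, *middle* and *tail*. A middle vertex *leads to* a hub if it points to a tail that points to this hub. The classifier says that there are exactly five hubs, that they induce a directed cycle, and that some hub $b$ has two properties:

- the middle vertices to which $b$ points are exactly those that lead to $b$ or to one of its two neighbours on the cycle;
- the middle vertices to which the successor of $b$ points form a proper subset of these.

In a model, the hubs do not all point to equally many middle vertices. Since 5 is prime, $\mathrm{col}_5$ distinguishes all hubs. The hubs to which a middle vertex leads can then be read from $\mathrm{col}_7$. Both properties follow from the histogram of $\mathrm{col}_8$, by comparing numbers of out-neighbours with the sizes of colour classes. So an ACR-GNN captures the classifier.

Let the cycle be $h_0,\dots,h_4$. A *gadget* on the edge $h_ih_{i+1}$ has $2m$ middle vertices, to which both hubs point. Each middle vertex points to its own tail. Half of the tails point to $h_i$, and the other half to $h_{i+1}$.

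With gadgets on $h_4h_0$, $h_0h_1$ and $h_2h_3$, the classifier holds, with $b=h_0$. With gadgets on all five edges it fails. Both graphs have treewidth 2. In both, the features of a vertex determine, up to $m$ and in the same way, how many in-, out- and non-neighbours it has of each feature. So $\mathrm C^2$ with counting thresholds at most $m$ cannot separate them. ∎

**Proposition 11.** *Over undirected graphs, an ACR-GNN with 2-bounded readout captures an FO classifier that is not equivalent to a $\mathrm C^2$ formula over outerplanar graphs.*

*Proof.* The classifier says three things. There are exactly two hubs. Every other vertex is red or blue and has exactly two neighbours, a hub and a vertex of the other colour. Exactly one red–blue edge has its ends adjacent to different hubs.

In a model, one hub has more red than blue neighbours, and the other has fewer. So $\mathrm{col}_1$ distinguishes the hubs, and the 2-restricted histogram of $\mathrm{col}_3$ certifies all conditions.

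Attach $m$ red–blue triangles to each hub. The graphs with and without a red–blue path between the hubs disagree on the classifier. As in the previous proof, they agree on $\mathrm C^2$ with thresholds at most $m$. ∎

Reading these graphs as symmetric directed graphs, we see that Theorems 7 and 9 would be false if the network only had to be correct on $\mathcal C$.

Finally, all three theorems fail at the next level of the sparsity hierarchy.

**Theorem 12.** *There are a nowhere dense class of bounded codegree and an FO classifier, captured by an ACR-GNN with 2-bounded readout, that is not equivalent over this class to a formula of $\exists^*\mathrm C^2$.*

*Proof.* The vertices are *counters*, *bits* and *units*. Each bit also has a value and a carry. The classifier $\psi$ states the following.

1. Each bit belongs to exactly one counter, which points to it. Likewise, each unit belongs to exactly one bit. The counters induce one directed path, possibly together with directed cycles. So do the bits of each counter.
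2. The first bit of a counter has no units. If a bit $b$ points to a bit $b'$ of the same counter, then the edges from the units of $b$ to those of $b'$ form a matching. It covers all units of $b$ and all but one of $b'$.
3. If a counter $h$ points to a counter $h'$, then the edges from the bits of $h$ to those of $h'$ form an isomorphism between the induced graphs. Along it, the values and carries describe a binary increment without overflow.
4. Each bit and each unit points to exactly two counters, its *address*. No two have the same address.

*The classifier is captured.* By (2), the bits of a counter form a path, and they have $0,1,2,\dots$ units. By (3), the counters form a path and hold distinct numbers. So $\mathrm{col}_2$ distinguishes all counters. By (4), $\mathrm{col}_3$ distinguishes all vertices. The 2-restricted histogram of $\mathrm{col}_4$ therefore determines a model up to isomorphism.

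*The models.* Let the *base graph* have $2^w$ counters of $w$ bits each, with just the edges required by (1)–(3). Order the counters first, then the bits, then the units. Then $|\mathrm{WR}_r(v)|=O(r^2)$, so the base graphs have bounded expansion. They also have bounded codegree.

At most $2w^22^w$ address edges are needed, and we add them one by one. Each new edge goes to a counter that is at distance more than $\sqrt w$ from its source and has received fewer than $4w^2$ address edges. The second condition excludes at most $2^{w-1}$ counters. All degrees stay below $6w^2$, so the first excludes at most $(6w^2)^{\sqrt w+1}$. For large $w$ a choice always exists.

In the resulting graph $G_w$, no address edge lies on a cycle of length at most $\sqrt w$. In particular, the addresses are distinct and the codegree stays bounded. For fixed $r$ and large $w$, any clique on at least three vertices with edges subdivided at most $r$ times lies within the base graph. So the graphs $G_w$ form a nowhere dense class. It stays nowhere dense, and of bounded codegree, if we include all graphs obtained by replacing two edges.

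*Non-definability.* Suppose that $\exists\bar y\,\theta$ defines $\psi$ on this class, and fix witnesses in $G_w$. Classify the vertices by their $\mathrm C^2$ types over the constants, with the rank and thresholds of $\theta$. The number of types does not depend on $w$.

For large $w$, the path of counters has two far-apart edges $(a,b)$ and $(a',b')$ that avoid the constants, where $a,a'$ have the same type and so do $b,b'$. Replace them by $(a,b')$ and $(a',b)$. Every vertex keeps its numbers of in-, out- and non-neighbours of each type, so $\theta$ still holds. But the counters now contain a cycle, so $\psi$ fails. ∎

## 7 Conclusion

On classes of bounded expansion, the FO classifiers of ACR-GNNs are two-variable properties up to a constant number of named vertices. Bounded readout or bounded codegree removes the names and gives an exact modal characterisation.

Two questions remain. For unbounded readout and unbounded codegree, Theorem 1 is only an upper bound, and we do not know a natural logic that matches it. For undirected graphs, Proposition 11 rules out $\mathrm C^2$, and we do not know whether Theorem 1 has an analogue over planar graphs.

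## A Proof of Lemma 3

For a rooted tree with arbitrary node labels, define types as in Definition 2. Labels take the place of $\mathrm{tp}_0$, and children take the place of soft out-neighbours.

**Lemma 13.** *Let $T,T'$ be finite labelled trees whose roots have the same type of depth $\ell$. Suppose that, in each tree, every node at distance at least 2 from the root has the same depth-$(\ell-1)$ type as at least $q$ children of the root. Then Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game in which the roots are pebbled in advance.*

*Proof.* Put $h_k=2^{k+1}-1$, so that $h_q\le\ell-1$. The *$k$-chain* of a pebble is the path from it through its first $h_k$ ancestors, stopping early at the root.

With $k$ rounds left, Duplicator maintains a bijection $\pi$ between the unions of the $k$-chains in the two trees. It maps each chain onto its partner in order, and it preserves types of depth $h_k$. For $k=0$ this gives a partial isomorphism.

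Let $h=h_{k-1}$, so that $h_k=2h+1$. Spoiler picks $x$, say in $T$. Let $D$ be the union of the $(k-1)$-chains of the earlier pebbles in $T$. Duplicator keeps $\pi$ on $D$.

*Case 1: $x$ or one of its first $h+1$ ancestors lies in $D$.* Let $w^*$ be the lowest such node. Its first $h$ ancestors lie on a $k$-chain. Descend from $w^*$ towards $x$ for as long as the edges lie on $k$-chains, and let $w$ be the node reached. Keep $\pi$ on all these nodes.

If $w\ne x$, copy the remaining descent below $\pi(w)$. Each step preserves types at the cost of one level of depth. At most $h+1$ levels are lost, so depth $h$ remains.

The first step can use an edge on no $k$-chain. Indeed, $\pi$ matches the children reached by chain edges, there are fewer than $q$ of these, and types count up to $q$. The new nodes then avoid $\pi(D)$, because the first $h+1$ edges above a node of $\pi(D)$ lie on $k$-chains. So the invariant holds again.

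*Case 2: otherwise.* The $h$-th ancestor of $x$ has distance at least 2 from the root. Its depth-$(\ell-1)$ type is that of $q$ children of the root of $T$, and hence of $T'$. One of the latter has no pebble in its subtree. Copy the chain of $x$ downwards from that child. ∎

**Lemma 14.** *Let $H,H'$ be supplied graphs with the same vertices, features, $Z$ and $F$. Suppose that they differ only in the ordinary edges from one hard vertex $x$ to soft vertices, and that $x$ has the same profile in both. Then $H\approx H'$.*

*Proof.* For a soft vertex $s$ and $h\le\ell$, let $T(s,h)$ be the tree of directed walks from $s$ through soft vertices, of length at most $h$. A node whose walk ends in $t$ has the features and hard out-neighbours of $t$. Its in-neighbours are $F(t)$ and its parent. Nodes at depth $h$ point to the original soft out-neighbours of $t$.

Add $q+1$ copies of every $T(s,h)$ to both graphs. This preserves $\approx$: first add each node as a twin of the spares of $t$, and then redirect. Next, redirect each ordinary edge $(x,s)$ with $s$ soft to the root of one copy of $T(s,\ell)$.

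The two graphs now agree on the old vertices. Label each new node by its features and by its in- and out-neighbours among the old vertices. In each graph, join the new trees under an auxiliary root.

The depth-$(\ell-1)$ type of the root of $T(s,\ell)$ is determined by $\mathrm{tp}_{\ell-1}(s)$ and by whether it received a redirected edge from $x$. The profiles of $x$ agree, and at least $q$ copies of each tree received no such edge. So the auxiliary roots have the same type of depth $\ell$.

The subtree at any deeper node is a copy of some $T(t,h)$ without a redirected edge. Hence Lemma 13 applies. Duplicator extends its strategy by answering each old vertex with itself. ∎

The next lemma attaches new vertices, which may form cycles, to a supplied graph.

**Lemma 15.** *Let $(H,Z,F)$ be supplied, and let $A\subseteq Z$ contain the named vertices. Let $H'$ consist of the induced subgraph $H$ and a set $X$ of unnamed vertices. Assume that these have all their in-neighbours in $A\cup X$ and point to no spare of $H$.*

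*Let $F'$ assign a subset of $A$ to each vertex of $H'-A$, with $F'(x)=N_{\rm in}(x)\cap A$ for $x\in X$. Suppose that every vertex reachable from $X$ by a directed walk of length at most $L$ in $H'-A$ has, as its depth-$\ell$ $(A,F')$-type, the type of a soft vertex of $H$. Then $H\approx H'$.*

*Proof.* We begin with a single addition. Let $s$ be soft in a supplied graph. Add a new vertex with in-neighbourhood $F(s)$, and with the features, hard out-neighbours and profile of $s$. If every soft vertex keeps $q$ spares, this preserves $\approx$. To see this, add a twin of the spares of $s$, declare it hard, and apply Lemma 14.

Let $X_j$ be the set of vertices reachable from $X$ in at most $j$ steps in $H'-A$. For $j=L,L-1,\dots,0$, we add to $H$ a *layer* of vertices $(x,j)$ with $x\in X_j$.

The vertex $(x,j)$ has the features of $x$, in-neighbourhood $F'(x)$, and the out-neighbours of $x$ in $A$. If $j=L$, it also points to the soft out-neighbours of a vertex of $H$ whose type is that of $x$. If $j<L$, it points to $(x',j+1)$ for each out-neighbour $x'\notin A$ of $x$. For $j\ge1$ we add $q$ further copies as spares, and declare all of these vertices soft.

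By downward induction on $j$, the vertex $(x,j)$ has the depth-$\ell$ type of $x$. So each addition is of the permitted kind.

Consider the trees of directed walks of length at most $L-1$, stopped at $A$. For $x'\in X_1$, the tree from $(x',1)$ is isomorphic to the tree from $x'$ in $H'$. The same is true of the tree from $(x',0)$ if $x'\in X$, and of the tree from $x'$ itself in the enlarged graph if $x'\notin X$. These vertices therefore have the same colour $\mathrm{col}_{L-1}$ as $(x',1)$.

Redirect the edges leaving layer 0 accordingly. The result is $H'$ together with the layers $1,\dots,L$. The same additions produce this graph from $H'$, with $X$ declared hard. ∎

*Proof of Lemma 3.* Let $H$ and $H'$ have the same table. Form $J$ by adding to $H$ the soft vertices of $H'$, with their outgoing edges and their special edges. Lemma 15 with $A=Z$ gives $H\approx J$. Symmetrically, $H'\approx J'$.

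The supplied graphs $J$ and $J'$ differ only in ordinary edges from hard to soft vertices, and all profiles agree. Apply Lemma 14 to one hard vertex at a time. ∎

## B Proof of Lemma 5

Let $r=\lambda+2$, and let $v_0$ be the point. By Łoś's theorem, $\mathbf G$ has an order in which all sets $\mathrm{WR}_{2r}(v)$ have size at most some finite $p$.

Call a pair $(A,\tau)$, where $\tau$ is an $A$-type of depth $\lambda$, *wide* if arbitrarily many vertices of $A$-type $\tau$ have disjoint $r$-balls in $\mathbf G-A$.

We generate a family $\mathcal A$ of finite sets, starting from $\{v_0\}$. For each $A\in\mathcal A$ with $|A|\le p+1$, and each $\tau$ such that $(A,\tau)$ is not wide, choose a maximal family $v_1,\dots,v_k$ of vertices of $A$-type $\tau$ with disjoint balls. Add $A\cup\{a\}$ to $\mathcal A$ for every $a\in\bigcup_i\mathrm{WR}_{2r}(v_i)\setminus A$. The family $\mathcal A$ is finite. Let $K_0=\bigcup\mathcal A$, and list all wide pairs $(A,\tau)$ with $A\in\mathcal A$.

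Let $v\notin K_0$. Take a maximal $A\in\mathcal A$ with $A\setminus\{v_0\}\subseteq\mathrm{WR}_{2r}(v)$, and let $\tau$ be the $A$-type of $v$.

If $(A,\tau)$ were not wide, a walk of length at most $2r$ in $\mathbf G-A$ would join $v$ to some $v_i$. Its least vertex $a$ would lie in $\mathrm{WR}_{2r}(v)\cap\mathrm{WR}_{2r}(v_i)$. Then $A\cup\{a\}$ would contradict the maximality of $A$. So condition 1 of Definition 4 holds.

There are finitely many $K$-types of depth $\lambda$. Thus only finitely many vertices outside $K$ violate condition 2, and it suffices that $Z$ contains them and $K$. ∎

## C Proof of Proposition 6

### Backed anchorings

We add the clones of $G^+$ for one vertex $v\notin Z$ at a time, starting from $G$ or from $G^-$. Let $H$ be the current graph, and let $H'$ be $H$ with the clones of $v$. Write $A=A(v)=A_j$.

Declare soft in $H$ the vertices $s$ reachable from $w_j$ within $\lambda+1$ steps in $G-A$, together with their $q$ companions from Definition 4. Assign to each of them the set of its in-neighbours in $A$.

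These vertices lie outside $K$, so they have the same out-neighbours as in $G$. No clone points to a spare, since clones copy vertices outside $A$. Hence $H$ is supplied. Within $L$ steps of $w_j$, its depth-$\ell$ types are the $A$-types of $G$.

For a vertex $x$ of $G-A$, let $F'(x)$ be its set of in-neighbours in $A$. Let every clone inherit $F'$ from its original. We claim that the $(A,F')$-types of $H'$ up to depth $\lambda$ are the $A$-types of $G$, with clones having the types of their originals.

This follows by induction on the depth. A vertex that gains a clone of $u$ as an out-neighbour lies in $K$. It already points to all vertices with the $K$-type of $u$, and there are at least $q$ of them. They all have the $A$-type of $u$, since within $G$ the $K$-type determines the $A$-type.

The clones of $v$ thus have type $\tau_j$. Any vertex reachable from them in $i\le L$ steps shares its depth-$(\lambda-i)$ type with a vertex reachable from $w_j$ in $i$ steps. As $\lambda-i\ge\ell$, Lemma 15 gives $H\approx H'$. This proves case 1.

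### Scattered anchorings

**Definition 16.** Let $K$ be the set of named vertices of $G$. A *marking* $\mu$ consists of:

- a hard set $Z\supseteq K$;
- for each soft $s$, a set $F(s)$ with $N_{\rm in}(s)\cap K\subseteq F(s)\subseteq N_{\rm in}(s)\cap Z$;
- a set of ordinary edges into soft vertices, called *heavy*.

Whenever $(u,s)$ is special or heavy, $u$ must have at least $q$ out-neighbours with the features of $s$.

The graph $G_\mu$ has copies $s^1,\dots,s^{2q}$ of each soft vertex $s$, and one copy of each hard vertex. All copies of a vertex inherit its edges to hard vertices. For an edge $(u,s)$ with $s$ soft, each copy of $u$ points to all copies of $s$ if the edge is special, to the first $q$ if it is heavy, and to $s^1$ otherwise.

The graph $G_\mu$ is supplied, with the last $q$ copies as spares. The following lemma is proved in Appendix D.

**Lemma 17.** *For every bound on the numbers of names and of possible features, there is an $n_0$ with the following property. Every graph $G$ from $\mathcal C$, with any such names and features, has a marking $\mu$ with at most $n_0$ hard vertices and $G\approx G_\mu$.*

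Let $G\in\mathcal C$ have an anchoring. Name the vertices of $K$. Extend the features of each vertex by its membership in $Z$ and, where defined, by its depth-$\lambda$ $K$-type and the set $F(v)$ of the anchoring. The number of possible features is bounded in terms of $|K|$. Take $n_0$ and $\mu$ from Lemma 17, and put $\nu(|K|)=n_0+1$.

The operations $+$, $-$ and $\pm$ can now be read off the features, and they respect $\approx$. For the FO steps, Duplicator answers the $i$-th clone of $u$ by the $i$-th clone of its answer to $u$. For the histogram steps, induction on $i$ shows that the new colour $\mathrm{col}_i$ of a vertex is determined by its old one and the old histogram. A clone has the colours of its original. Hence $G^*\approx(G_\mu)^*$ for $*\in\{+,-,\pm\}$.

By the requirement on special and heavy edges, every copy in $G_\mu$ has the $K$-type and the $A_j$-types of its original, up to depth $\lambda$. So $G_\mu$ has an anchoring with the same $K$ and the same list, in which $Z$ is replaced by the set of its copies. This anchoring defines the same three operations.

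For each $j$, one of the $n_0+1$ disjoint balls in $G-A_j$ contains no hard vertex of $\mu$. A vertex $s$ within distance $\lambda+1$ of its centre is soft, and all its hard neighbours lie in $A_j$. So the last $q$ copies of $s$ have in-neighbourhood $N_{\rm in}(s)\cap A_j$. The anchoring of $G_\mu$ is therefore backed.

Now forget the extra names and features. Case 1 gives
$$G\approx G_\mu\approx(G_\mu)^+\approx G^+\qquad\text{and}\qquad G^-\approx(G_\mu)^-\approx(G_\mu)^\pm\approx G^\pm. \qquad∎$$

## D Proof of Lemma 17

We need a gap in the degrees seen from most vertices. Let $g$ be a function with $g(D)>D$. Call a vertex $z$ of an undirected graph *$(k,g,D)$-good* if there is no walk of length at most $k$ from $z$ whose last vertex has degree in $(D,g(D)]$ and whose other vertices have degree at most $D$.

**Lemma 18.** *For all $k$, $g$ and $\varepsilon>0$ there is a $D^*$ such that every finite undirected graph has a $D\le D^*$ for which all but an $\varepsilon$-fraction of the vertices are $(k,g,D)$-good.*

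*Proof.* We use induction on $k$, starting with the vacuous case $k=-1$. Let $n(D)=\lceil2(D+1)^k/\varepsilon\rceil$, and let $g'(D)$ be the $n(D)$-fold iterate of $g$ at $D$. The induction hypothesis for $k-1$, $g'$ and $\varepsilon/2$ gives a bounded $D_0$.

Let $z$ be $(k-1,g',D_0)$-good. Consider the walks of length at most $k$ from $z$ whose non-final vertices have degree at most $g'(D_0)$. These degrees are in fact at most $D_0$. So the walks have at most $(D_0+1)^k$ endpoints.

The degrees of the endpoints meet at most $(D_0+1)^k$ of the $n(D_0)$ intervals $(g^i(D_0),g^{i+1}(D_0)]$ with $i<n(D_0)$. By averaging, some interval is met in this way for at most an $\varepsilon/2$-fraction of the vertices. Let $D$ be its left end. ∎

*Proof of Lemma 17.* Let $R=2(L+1)(\ell+2)$. Order $G$ so that all sets $\mathrm{WR}(v)=\mathrm{WR}_R(v)$ have size at most $p$. Two distinct vertices $u,v$ are *linked* if $u\in\mathrm{WR}(v)$ or $v\in\mathrm{WR}(u)$. A marking is *thin* if each soft vertex is linked to at most $4p$ hard vertices.

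The marking in which all vertices are hard is thin and has $G_\mu=G$. Among the thin markings with $G\approx G_\mu$, choose one with the fewest hard vertices and, subject to that, the fewest special edges. We derive a contradiction if its hard set $Z$ is large. Constants may depend on $p$, $q$, $L$ and the numbers of names and features.

Let $Q(v)$ be the set of hard vertices that lie in $\mathrm{WR}(v)$ or are linked to a soft vertex of $\mathrm{WR}(v)$. Then $|Q(v)|\le e:=4p^2$. A *soft walk* is a walk in $G$ whose inner vertices are soft. Looking at the least vertex of a soft walk of length at most $R$ gives two facts.

- **(a)** If the walk joins a soft $s$ to a hard $z$, then $z\in Q(s)$.
- **(b)** If it joins hard vertices $z$ and $z'$, then $z\in Q(z')$ or $z'\in Q(z)$.

Let $\Gamma$ be the undirected graph on $Z$ that joins distinct vertices connected by a soft walk of length at most $\ell+2$. By (b), it has at most $e|Z|$ edges.

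**Step 1: compressing the soft part.** For each depth-$\ell$ type $\tau$ in $G_\mu$, choose a soft vertex $s_\tau$ of that type. Let $H$ consist of $G[Z]$ and vertices $\tau^1,\dots,\tau^{2q}$ for each $\tau$. These have the features, the hard out-neighbours and the incoming special edges of $s_\tau$.

If a hard vertex has $k$ ordinary edges to vertices of type $\rho$ in $G_\mu$, then it points to $\rho^1,\dots,\rho^{\min(k,q)}$ in $H$. Each $\tau^i$ does the same, using the numbers of $s_\tau$.

By induction on the depth, $\tau^i$ has type $\tau$. So $H$ is supplied and has the table of $G_\mu$. By Lemma 3, $H\approx G_\mu$.

By (a), the types of $s_\tau$ and of its soft out-neighbours together mention at most $e$ hard vertices. Hence each soft vertex of $H$ has constant out-degree, at most $e$ hard out-neighbours, and at most $e$ incoming special edges.

The types of the soft out-neighbours of a hard $z$ mention only $z$ and its $\Gamma$-neighbours. This has two consequences. First, the out-degree of $z$ in $H$ is bounded in terms of its $\Gamma$-degree. Second, since $\ell\ge L$, consecutive hard vertices on a directed walk of length at most $L+1$ in $H$ are equal or adjacent in $\Gamma$.

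**Step 2: many vertices with the same view.** Apply Lemma 18 to $\Gamma$, with $k=L+1$, $\varepsilon=1/4$ and a function $g$ to be chosen below. Let $B$ consist of $K$ and the vertices of $\Gamma$-degree above $g(D)$. Then
$$|B|\le|K|+2e|Z|/g(D).$$

The *view* of $z\in Z\setminus B$ is the tree of directed walks of length at most $L+1$ from $z$ in $H$, stopped at $B$. A node is labelled by its last vertex if that lies in $B$, and by the features of that vertex otherwise. Special edges at the root are marked. Isomorphic views give equal colours $\mathrm{col}_L$ to the roots, and also to corresponding children of the roots.

The hard vertices outside $B$ that occur in the view form its *support*. The vertices of $B$ that occur in it form its *trace*.

If $z$ is good, then all vertices of its support have $\Gamma$-degree at most $D$. So the size of its view is bounded in terms of $D$. Moreover, each vertex lies in the supports of at most $(D+1)^{L+1}$ good vertices.

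There are at most $p|Z|$ linked pairs in $Z$. So at least half of the hard vertices are linked to at most $4p$ others, and at least $|Z|/4$ of these are good. Discard from them the members of $B$, and those whose support meets $\bigcup_{b\in B}Q(b)$. This removes at most $(1+e(D+1)^{L+1})|B|$ vertices. Call the rest *candidates*.

We claim that any two vertices $b\ne b'$ in the trace of a candidate are linked. They are joined by a walk of length at most $R$ in $G$ that is composed of soft walks. Each of these soft walks has an end in the support, and all hard inner vertices of the whole walk lie in the support.

The least vertex $a$ of the walk lies in $\mathrm{WR}(b)$. If $a$ were a hard inner vertex, it would lie in the support and in $Q(b)$. If $a$ were soft, it would be linked to a vertex of the support, which would then lie in $Q(b)$. So $a\in\{b,b'\}$, which proves the claim.

A non-empty trace is therefore contained in $\mathrm{WR}(b)$, where $b$ is its greatest element. So the candidates have at most $2^p|B|+1$ traces. Up to isomorphism, they have at most $t(D)(|B|+1)$ views, where the function $t$ does not depend on $g$.

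Given any function $m$, we can thus choose $g$ to grow so fast that, for large $|Z|$, some $m(D)$ candidates $z_1,z_2,\dots$ have isomorphic views.

**Step 3: a sunflower.** We distinguish two cases.

- *Case A: no special edge leaves the $z_i$.* Put $y_i=z_i$. Let $I_i$ be the set of hard in-neighbours of $y_i$ that precede it in the order.
- *Case B: special edges leave the $z_i$.* Choose special edges from the $z_i$ that correspond under the isomorphisms of views. Let $y_i=\tau_i^{2q}$, where $\tau_i$ is the type of the head of the $i$-th edge. Put $I_i=F(y_i)=N_{\rm in}(y_i)$. A vertex occurs as $y_i$ at most $e$ times, so we may pass to indices with distinct $y_i$.

In both cases $|I_i|\le e$. Put $n=D+2+q+(|K|+1)e$. By the sunflower lemma (Erdős and Rado 1960), any sufficiently long sequence of sets of size at most $e$ has $n$ members whose pairwise intersections all equal one set $U$. We choose $m(D)$ accordingly and keep these $n$ indices. Let $Y=\{y_1,\dots,y_n\}$.

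The set $U$ is disjoint from $Y$, and its members point to all of $Y$. Every other vertex points to at most $e$ members of $Y$. In case B this is immediate. In case A it holds for soft vertices by Step 1. A hard $u\notin U$ points to at most $p$ members that lie in $\mathrm{WR}(u)$, and to at most one other.

Each $u\in U$ is equal or $\Gamma$-adjacent to all $n$ vertices $z_i$. Its $\Gamma$-degree exceeds $D$, so it lies in none of their supports.

By the choice of $n$, there is an index $i$ such that $z_i\notin U$ and all named in-neighbours of $y_i$ lie in $U$. Write $y=y_i$.

**Step 4: cloning $y$.** Let $\widehat H$ be $H$ with $q$ clones of $y$ whose in-neighbourhood is $U$. We show that $H\approx\widehat H$.

The members of $Y$ have equal colours $\mathrm{col}_L$ in $H$. Since $U$ avoids the supports, the clones do not change the views of the $z_i$. So the members of $Y$ have equal colours in $\widehat H$ as well.

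Perform two redirections in each graph. First, give every member of $Y$ the out-neighbours of $y$. Second, let each vertex outside $U$ that has $k$ out-neighbours in $Y$ point to $y_1,\dots,y_k$ instead. Here $k\le e$.

Now $y_{e+1},\dots,y_n$ are at least $q$ twins with in-neighbourhood $U$, and the clones are further twins of these. Hence $H\approx\widehat H$.

**Step 5: a smaller marking.** In case A, form $\mu'$ from $\mu$ by making $y$ soft, with $F(y)=U$. No special edge leaves $y$. Each member of $U$ points to the $n\ge q$ vertices of $Y$, which have equal features. So $\mu'$ is a marking. It is thin because $y$ is a candidate, and it has fewer hard vertices.

In case B, let $s$ be the vertex of $G$ of which $s_{\tau_i}$ is a copy. Form $\mu'$ by shrinking $F(s)$ to $U$ and declaring the edges from the removed vertices to $s$ heavy. This is a thin marking with the same hard set. It has fewer special edges, because $z_i$ was removed from $F(s)$.

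Let $\widehat G$ be $G_\mu$ with $q$ clones of $y$ (case A) or of $s^1$ (case B), whose in-neighbourhood is $U$. Regard the clones in $\widehat H$ and $\widehat G$ as soft, with $F$-value $U$. These two graphs are supplied and have the same table, so $\widehat H\approx\widehat G$ by Lemma 3.

In case A, $G_{\mu'}$ arises from $\widehat G$ by adding twins of the clones.

In case B, regard $\widehat G$ instead as supplied with $F$-value $U$ on all copies and clones of $s$. Each vertex removed from $F(s)$ then has $2q$ ordinary edges to copies of $s$ in $\widehat G$, and $q$ such edges in $G_{\mu'}$. The tables agree, and Lemma 3 applies again.

In both cases
$$G\approx G_\mu\approx H\approx\widehat H\approx\widehat G\approx G_{\mu'},$$
which contradicts the choice of $\mu$. ∎
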